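# NEUSTADT DIFFERENTIALS OF QUASI-CONVEX FUNCTIONS: CONVEXITY AT ALMOST EVERY LEVEL UP TO DIMENSION THREE, AND A COUNTEREXAMPLE IN DIMENSION FOUR

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

S. Tagawa [16] extended quasi-convex programming to functions differentiable in the sense of Neustadt, that is, having one-sided Hadamard derivatives. He proved that the Kuhn–Tucker conditions written with these derivatives are sufficient for the minimum of a pseudo-convex objective. The differential $g_x$ of a constraint need not be convex, however, and then the conditions can fail to be necessary. We determine the sets of levels at which non-convex differentials can occur.

Let $g$ be quasi-convex and differentiable in this sense on an open convex subset of $R^n$. Call $t$ an *irregular value* if $g_x$ is non-convex at some point with $g(x)=t$. We prove that the irregular values have measure zero when $n\le3$. For every $n\ge4$ we construct a locally Lipschitz pseudo-convex $g$ such that, for **every** $t$, some linear objective has a unique minimum on $\{g\le t\}$ at which there are no multipliers, even of Fritz John type.

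Behind these results lies an exact description. For $n\ge2$, a set $E\subset R$ is contained in the set of irregular values of some such function if and only if there is a mapping $\xi:E\to R^{n-1}$ with

$$|t-t'|\le|\xi(t)-\xi(t')|^2\qquad\text{for all }t,t'\in E.\tag{1.1}$$

The upper bounds also hold for the Banach space valued $B$-quasi-convex mappings of [16], provided that the cone $B$ has interior points.

J.-P. Crouzeix showed that quasi-convex functions on $R^n$ have a gradient almost everywhere, and studied their directional derivatives [5]. See Rabier [13] for Banach spaces, and Zajíček [18] for general directionally differentiable mappings. These results bound an exceptional set in the domain, which might still meet every level. Regularity of an entire feasible set for almost every right-hand side was obtained by Spingarn and Rockafellar [15] for sufficiently smooth constraints, and by Bolte, Hochart and Pauwels [4] for differentiable definable ones. We assume neither smoothness nor definability. The closest results in form concern critical values of distance functions (Ferry [8], Fu [9], Rataj and Zajíček [14]) and segments on convex surfaces (Pavlica and Zajíček [12]). We know of no earlier result on irregular values for $n\ge2$.

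Section 2 derives a geometric consequence of a non-convex differential. Section 3 collects facts about (1.1), which are variants of known results on critical values. Section 4 contains the structure theorem and the matching construction. Section 5 applies them to the multiplier rule, and Section 6 comments on the hypotheses.

## 2. Differentials of quasi-convex functions.

Throughout, $\Omega$ is an open convex subset of $R^n$, and $\mathcal H^s$ is $s$-dimensional Hausdorff measure.

DEFINITION 2.1 (cf. [16]). A mapping $g$ of $\Omega$ into a real Banach space is *differentiable* (in the sense of Neustadt) if

$$g_x(v)=\lim_{\varepsilon\to0+,\ v'\to v}\frac{g(x+\varepsilon v')-g(x)}{\varepsilon}$$

exists for all $x\in\Omega$ and $v\in R^n$. A real function $h$ is *quasi-convex* if all sets $\{h\le t\}$ are convex. It is *pseudo-convex* if it is differentiable and $h(x')<h(x)$ implies $h_x(x'-x)<0$.

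The word "differentiable" always has this meaning below. It implies that $g$ is continuous and that $g_x$ is continuous and positively homogeneous. If $h$ is quasi-convex and differentiable, then $h_x$ is quasi-convex, being a limit of quasi-convex difference quotients. The next two lemmas use arguments familiar in this subject (cf. [5]).

LEMMA 2.1. *Let $h$ be quasi-convex and differentiable on $\Omega$, and suppose that $h_x(w)<0$ for some $w$. Then $h(x')<h(x)$ implies $h_x(x'-x)<0$.*

PROOF. Choose $\varepsilon>0$ such that $x''=x'-\varepsilon w\in\Omega$ and $h(x'')<h(x)$. Put $x_s=x+s\varepsilon w/(1-s)$, so that

$$x+s(x'-x)=sx''+(1-s)x_s.$$

For small $s>0$ we have $h(x_s)>h(x'')$, and hence $h(x+s(x'-x))\le h(x_s)$. This gives $h_x(x'-x)\le\varepsilon h_x(w)<0$. ∎

LEMMA 2.2. *Let $h$ be quasi-convex and differentiable on $\Omega$. If $h_x$ is not convex, there are $u,v,w\in R^n$ such that*

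$$h_x(v)<1,\qquad h_x(w)<-1,\qquad u\cdot(v+w)>0,\tag{2.1}$$

$$u\cdot(x'-x)\le0\qquad\textit{whenever }x'\in\Omega,\ h(x')<h(x).\tag{2.2}$$

PROOF. We first note that

$$ab>0,\quad h_x(v)<a,\quad h_x(w)<b\qquad\text{imply}\qquad h_x(v+w)<a+b,\tag{2.3}$$

because $(v+w)/|a+b|$ is a convex combination of $v/|a|$ and $w/|b|$.

We claim that there are $v,w$ with

$$h_x(v)+h_x(w)<0\le h_x(v+w).\tag{2.4}$$

Suppose not. Let $v,w$ be arbitrary, and let $a>h_x(v)$ and $b>h_x(w)$ be nonzero with $|a|\ne|b|$. We show that $h_x(v+w)\le a+b$. By (2.3) and symmetry we may assume that $\theta=-b/a\in(0,1)$. Then $h_x(\theta v)+h_x(w)<0$, so $h_x(\theta v+w)<0$. Thus $h_x(\theta v+w)<c$ for every $c$ which has the sign of $a$ and is close enough to $0$. Also $h_x((1-\theta)v)<a+b$. Now (2.3) gives $h_x(v+w)<a+b+c$, and we let $c\to0$. It follows that $h_x$ is subadditive, hence convex. This contradiction proves the claim.

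In (2.4) we may assume that $h_x(w)<0$. After multiplying both vectors by a positive number, we have $h_x(v)<1$ and $h_x(w)<-1$. The set $\Gamma=\{h_x<0\}$ is open, convex and invariant under positive dilations, and $v+w\notin\Gamma$. By separation there is $u$ with

$$u\cdot z<0\le u\cdot(v+w)\qquad\text{for all }z\in\Gamma.$$

Lemma 2.1 yields (2.2). Since $u\cdot v\ge-u\cdot w>0$, replacing $v$ by $(1+\varepsilon)v$ for a small $\varepsilon>0$ yields (2.1). ∎

## 3. 2-Hölder functions.

DEFINITION 3.1. A real function $\tau$ on a set $Z\subset R^d$ is *2-Hölder* if $|\tau(z)-\tau(z')|\le|z-z'|^2$ for all $z,z'\in Z$.

Such a function extends to a 2-Hölder function on the closure of $Z$. A set $E$ admits a mapping as in (1.1) exactly when it is contained in the range of a 2-Hölder function with $d=n-1$.

For $d\ge1$, countably many 2-Hölder functions can be *glued* into one. Cut their domains into bounded pieces, on each of which the function is bounded. Then translate the pieces successively, each so far from its predecessors that the inequality also holds between different pieces.

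The following propositions are variants of the Sard and Dubovitskiĭ theorems (cf. [1], [10]), of the gap condition of Bates and Norton [2], and of Whitney's example [17]. We prove the forms that we need.

PROPOSITION 3.1. *Let $\tau$ be 2-Hölder on $Z\subset R^d$. If $d=1$, then $\mathcal H^{1/2}(\tau(Z))=0$. If $d\ge2$, then $\mathcal H^{d-2}(\tau^{-1}(t))=0$ for almost every $t$. In particular, $\tau(Z)$ has measure zero when $d=2$.*

PROOF. We may assume that $Z$ is bounded. Let $\mathcal Q_k$ be the family of half-open dyadic cubes of side $2^{-k}$ which meet $Z$. Their total volume $m_k$ is non-increasing, so it converges. For $Q\in\mathcal Q_k$ put $\omega(Q)=\operatorname{diam}\tau(Z\cap Q)$. Then $\omega(Q)\le d\,4^{-k}$.

Fix $j\ge1$, and call $Q$ *full* if all its dyadic subcubes of side $2^{-k-j}$ meet $Z$. The number of cubes in $\mathcal Q_k$ which are not full is at most

$$2^{(k+j)d}(m_k-m_{k+j})=o(2^{kd}).$$

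Let $Q$ be full and $z,z'\in Z\cap Q$. Divide $[z,z']$ into $2^j$ equal parts, and move each interior division point to a point of $Z$ in the same subcube. The steps of the resulting chain have length at most $3\sqrt d\,2^{-k-j}$. Hence $\omega(Q)\le9d\,2^{-j}4^{-k}$. Letting $k\to\infty$ and then $j\to\infty$, we obtain

$$\lim_{k\to\infty}2^{-kd}\sum_{Q\in\mathcal Q_k}\bigl(4^k\omega(Q)\bigr)^p=0\qquad\text{for every }p>0.\tag{3.1}$$

For $d=1$, the choice $p=1/2$ proves the assertion.

For $d\ge2$, let $N_k(t)$ count the cubes $Q\in\mathcal Q_k$ for which $t$ lies in the smallest closed interval containing $\tau(Z\cap Q)$. By (3.1) with $p=1$, we have $\int2^{-k(d-2)}N_k(t)\,dt\to0$. Fatou's lemma gives $\liminf_k2^{-k(d-2)}N_k(t)=0$ for almost every $t$. Since $\tau^{-1}(t)$ is covered by $N_k(t)$ cubes of side $2^{-k}$, the assertion follows. ∎

The *gaps* of a compact set $K\subset R$ are the bounded components of $R\setminus K$.

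PROPOSITION 3.2. *A set $E\subset R$ is contained in the range of a 2-Hölder function on a subset of $R$ if and only if it is covered by countably many compact sets of measure zero, for each of which the gaps $J$ satisfy*

$$\sum_J|J|^{1/2}<\infty.\tag{3.2}$$

PROOF. "if" part: For one such compact set $K$, put $\xi(t)=\sum_{J\subset(-\infty,t)}|J|^{1/2}$. For $t<t'$ in $K$,

$$(\xi(t')-\xi(t))^2\ge\sum_{J\subset(t,t')}|J|=t'-t.$$

It remains to glue the inverses of these mappings.

"only if" part: It suffices to treat $K=\tau(Z)$ with $Z$ compact. This set is compact, and has measure zero by Proposition 3.1. Take finitely many gaps and one preimage of each of their endpoints. Order the preimages as $z_0<\dots<z_M$, and put $\delta_i=|\tau(z_i)-\tau(z_{i-1})|$.

If $m$ of the chosen gaps are longer than $\rho$, they divide the endpoints into $m+1$ nonempty groups at mutual distance greater than $\rho$. Hence at least $m$ of the $\delta_i$ exceed $\rho$. Since this holds for every $\rho>0$, the chosen gaps satisfy

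$$\sum|J|^{1/2}\le\sum\delta_i^{1/2}\le\operatorname{diam}Z.\qquad∎$$

PROPOSITION 3.3. *For $d=1,2$ there is a 2-Hölder function on a subset of $R^d$ whose range has Hausdorff dimension $d/2$. For $d\ge3$ there is one such that $\tau^{-1}(t)$ has Hausdorff dimension at least $d-2$ for every $t\in R$.*

PROOF. For an integer $m\ge4$ let $D=\{0,2,\dots,2m-2\}^d$. Given $c:D\to\{0,1,\dots,4m^2-1\}$, define

$$z=\sum_{i\ge1}a_i(2m)^{-i}\quad(a_i\in D),\qquad\tau_m(z)=\sum_{i\ge1}c(a_i)(4m^2)^{-i}.$$

If two digit sequences first differ in place $i$, then

$$|z-z'|\ge\Bigl(2-\frac{2m-2}{2m-1}\Bigr)(2m)^{-i}\ge(2m)^{-i},\qquad|\tau_m(z)-\tau_m(z')|\le(4m^2)^{1-i}.$$

So $\tau_m$ is well defined, and it becomes 2-Hölder when its domain is dilated by $2m$.

For $d\ge3$, let $c$ take every value at least $N=\lfloor m^{d-2}/4\rfloor\ge1$ times. For each $t\in[0,1]$, the set $\tau_m^{-1}(t)$ contains a set obtained by allowing $N$ digits in each place. Choosing these digits independently and uniformly gives a measure under which sets of diameter less than $(2m)^{-i}$ have mass at most $N^{-i}$. By the mass distribution principle, $\tau_m^{-1}(t)$ has dimension at least $\log N/\log(2m)$. This tends to $d-2$. Glue the dilated functions $\tau_m+l$ for all $m\ge4$ and all integers $l$.

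For $d\le2$, let $c$ be injective with even values. The same argument in base $4m^2$ shows that the range has dimension at least $\log m^d/\log(4m^2)$, which tends to $d/2$. Glue again. The matching upper bound follows from Proposition 3.1. ∎

## 4. Irregular points and irregular values.

DEFINITION 4.1. Let $Y$ be a real Banach space, $B\ne Y$ a closed convex cone in $Y$, and $e$ a vector with $-e\in\operatorname{int}B$. A mapping $g:\Omega\to Y$ is *admissible* if it is differentiable and $B$-quasi-convex on $\Omega$. As in [16], the latter means that $\{x\in\Omega\mid g(x)\in y+B\}$ is convex for every $y\in Y$.

A nonzero functional which is non-positive on $B$ is negative on $\operatorname{int}B$. The set

$$\Delta=\{\ell\in Y^*\mid\ell\le0\text{ on }B,\ \ell(e)=1\}$$

is nonempty, convex, bounded and weak* compact. Put

$$\sigma(y)=\max_{\ell\in\Delta}\ell(y),\qquad\gamma(x)=\sigma(g(x)),\qquad\Delta(x)=\{\ell\in\Delta\mid\ell(g(x))=\gamma(x)\}.$$

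By separation, $g(x)\in te+B$ if and only if $\gamma(x)\le t$.

DEFINITION 4.2. A point $x\in\Omega$ is *irregular* if $\ell\circ g_x$ is non-convex for some $\ell\in\Delta(x)$. We write $I(g)$ for the set of irregular points and $V(g)=\gamma(I(g))$ for the set of *irregular values*.

For real functions we take $B=(-\infty,0]$ and $e=1$. Then $\gamma=g$, and we recover the definition in Section 1.

The next lemma is due to Benoist, Borwein and Popovici [3]. We include a short proof.

LEMMA 4.1. *If $g$ is admissible and $\ell$ is an extreme point of $\Delta$, then $\ell\circ g$ is quasi-convex.*

PROOF. The function $q(a,b)=\inf\{\ell(y)\mid a,b\in y+B\}$ is sublinear on $Y\times Y$, and $\ell(a)\le q(a,b)\le\max\{\sigma(a),\sigma(b)\}$. Let $x\in[x_1,x_2]$, $a=g(x_1)$ and $b=g(x_2)$. By $B$-quasi-convexity, $\ell(g(x))\le q(a,b)$.

The Hahn–Banach theorem gives $\ell_1,\ell_2\in Y^*$ with $\ell_1(a')+\ell_2(b')\le q(a',b')$ everywhere and with equality at $(a,b)$. Since $q\le0$ on $B\times B$, both functionals are non-positive on $B$. Since $q(y,y)=\ell(y)$, their sum is $\ell$. Extremality gives $\ell_1=\lambda\ell$ and $\ell_2=(1-\lambda)\ell$ with $0\le\lambda\le1$. Thus $q(a,b)\le\max\{\ell(a),\ell(b)\}$. ∎

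THEOREM 4.1. *Let $g$ be admissible on $\Omega\subset R^n$. Then $I(g)$ is a countable union of sets $\pi(Z)$, where $Z\subset R^{n-1}$, the mapping $\pi:Z\to\Omega$ is Lipschitz, and $\gamma\circ\pi$ is 2-Hölder. In particular, $I(g)$ is countable when $n=1$.*

PROOF. Let $x\in I(g)$. The functionals $\ell$ for which $\ell\circ g_x$ is convex form a weak* closed convex set. By the Krein–Milman theorem, $\ell_x\circ g_x$ is therefore non-convex for some extreme point $\ell_x$ of $\Delta(x)$. Since $\Delta(x)$ is a face of $\Delta$, Lemma 4.1 shows that $h=\ell_x\circ g$ is quasi-convex.

Let $u_x,v,w$ be given by Lemma 2.2. By continuity of $h_x$ we may take $v,w$ with rational coordinates. Since $u_x\ne0$, we may multiply it by a positive number so that some coordinate of $x+u_x$, say the $j$-th, is a rational number $r$. Then choose rationals $\alpha,\beta$ with

$$u_x\cdot v>\alpha>\beta>-u_x\cdot w.\tag{4.1}$$

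The closed linear span of $g(\Omega)$ is separable and contains the values of all the differentials. Fix a countable dense subset $D$ of it, and a bound $L$ for the norms on $\Delta$. By (2.1) we can choose a rational $\varepsilon>0$, vectors $p,q\in D$ and an integer $k\ge1$ such that

$$\ell_x(p)<1-L\varepsilon,\qquad\ell_x(q)<-1-L\varepsilon,$$

and such that, for $0<s\le1/k$, the points $x+sv$ and $x+sw$ lie in $\Omega$ and

$$\|g(x+sv)-g(x)-sp\|\le\varepsilon s,\qquad\|g(x+sw)-g(x)-sq\|\le\varepsilon s.$$

Finally put $i=\lfloor k\gamma(x)\rfloor$.

The data $(v,w,j,r,\alpha,\beta,\varepsilon,p,q,k,i)$ range over a countable set. It suffices to treat the set $M$ of irregular points with one given choice of data. For all $x,x'\in M$ and $0<s\le1/k$, the preceding inequalities and $\ell_{x'}(g(x))\le\gamma(x)$ give

$$\ell_{x'}(g(x+sv))<\gamma(x)+s,\qquad\ell_{x'}(g(x+sw))<\gamma(x)-s.\tag{4.2}$$

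We claim that

$$(u_{x'}-u_x)\cdot(x'-x)\ge(\alpha-\beta)|\gamma(x')-\gamma(x)|\qquad\text{for all }x,x'\in M.\tag{4.3}$$

Suppose first that $s=\gamma(x')-\gamma(x)>0$. Then $s<1/k$. The first inequality in (4.2), and the second with $x$ and $x'$ interchanged, give

$$\ell_{x'}(g(x+sv))<\ell_{x'}(g(x')),\qquad\ell_x(g(x'+sw))<\ell_x(g(x)).$$

By (2.2) at $x'$ and at $x$,

$$u_{x'}\cdot(x+sv-x')\le0,\qquad u_x\cdot(x'+sw-x)\le0.$$

Adding these and using (4.1), we obtain

$$(u_{x'}-u_x)\cdot(x'-x)\ge s(u_{x'}\cdot v+u_x\cdot w)\ge(\alpha-\beta)s.$$

Suppose next that $\gamma(x')=\gamma(x)$. Then (4.2) and (2.2) give $u_{x'}\cdot(x+sw-x')\le0$ for all small $s>0$. Hence $u_{x'}\cdot(x'-x)\ge0$, and by symmetry $u_x\cdot(x'-x)\le0$. This proves (4.3).

We now use Minty's parametrization [11] of a monotone set. Put $\mu(x)=x+u_x$. By (4.3) and the inequality $|a+b|^2\ge4a\cdot b$,

$$|\mu(x')-\mu(x)|^2\ge\max\bigl\{|x'-x|^2,\ 4(\alpha-\beta)|\gamma(x')-\gamma(x)|\bigr\}.$$

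The $j$-th coordinate of $\mu$ is constant on $M$. Deleting it and dividing by $2\sqrt{\alpha-\beta}$ gives a bijection of $M$ onto a set $Z\subset R^{n-1}$. Its inverse is the required $\pi$. ∎

The next theorem shows that every 2-Hölder function occurs in this way.

THEOREM 4.2. *Let $n\ge2$, and let $\tau$ be 2-Hölder on a nonempty set $Z\subset R^{n-1}$. There is a locally Lipschitz, quasi-convex and pseudo-convex function $g$ on $R^{n-1}\times R$ such that, for every $z\in Z$, the point $x_z=(z,\,2\tau(z)-6|z|^2)$ satisfies*

$$g(x_z)=\tau(z),\qquad g_{x_z}=\min\{\lambda_z,\lambda_z/3\},\qquad\textit{where }\lambda_z(a,b)=12z\cdot a+b.\tag{4.4}$$

*In particular, $x_z$ is irregular. Moreover, $x_z$ is the unique maximum point of $\lambda_z$ on $\{g\le\tau(z)\}$.*

PROOF. We may assume that $Z$ is closed. For $s,t\in R$ and $a,w\in R^{n-1}$ define

$$K(s,a)=\sqrt{s^2+|a|^4}+2|a|^2,\qquad\kappa(t,w)=\min_{z\in Z}K(t-\tau(z),w-z),$$

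$$\varphi(t,w)=2t+\kappa(t,w)-6|w|^2.$$

Since $K(s,a)\ge2|a|^2$, the minimum is attained, and the minimizers stay in a compact set when $(t,w)$ stays bounded. Hence $\kappa$ is locally Lipschitz. It is 1-Lipschitz in $t$, so that

$$t'-t\le\varphi(t',w)-\varphi(t,w)\le3(t'-t)\qquad\text{for }t\le t'.\tag{4.5}$$

For $s\ne0$, the function $F(a)=\sqrt{s^2+|a|^4}$ has Hessian

$$\frac{2|a|^2\,\mathrm{Id}+4aa^T-\nabla F\,\nabla F^T}{F}\le6\,\mathrm{Id}.$$

For $s=0$ the Hessian is $2\,\mathrm{Id}$. Thus each function $w\mapsto K(t-\tau(z),w-z)-5|w|^2$ is concave, and so is their minimum. Consequently $\varphi(t,\cdot)$ is strictly concave.

We next show that $\kappa$ is differentiable. Let $S=\{(\tau(z),z)\mid z\in Z\}$, a closed set. Near a point outside $S$, the function $\kappa$ is a minimum over a compact parameter set of functions which, together with their gradients, are jointly continuous. By Danskin's theorem [6], such a minimum has one-sided derivatives in all directions. For a locally Lipschitz function this is differentiability in the sense of Definition 2.1.

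At the points of $S$ we have

$$|s|-2|a|^2\le\kappa(\tau(z)+s,z+a)\le|s|+3|a|^2.\tag{4.6}$$

The upper bound comes from using $z$ in the minimum. For the lower bound, every $z'\in Z$ satisfies

$$K(\tau(z)+s-\tau(z'),\,z+a-z')\ge|s|-|z-z'|^2+2|z+a-z'|^2\ge|s|-2|a|^2.$$

Hence $\kappa$ vanishes on $S$ and has the differential $(s,a)\mapsto|s|$ there.

By (4.5) we can define $g(w,r)$ as the unique $t$ with $\varphi(t,w)=r$. Then $|g(w,r)|\le|r-\varphi(0,w)|$, and for $t=g(w,r)$,

$$|g(w',r')-t|\le|r'-r|+|\varphi(t,w')-\varphi(t,w)|.$$

So $g$ is locally Lipschitz. Consider its difference quotients at $(w,r)$ as $\varepsilon\to0+$ and the direction tends to $(a,b)$. They are bounded, and every limit point $s$ satisfies

$$\varphi_{(t,w)}(s,a)=b.$$

By (4.5), the left side is strictly increasing in $s$. The limit point is therefore unique, and $g$ is differentiable. At $x_z$ we have $t=\tau(z)$, and the equation reads $2s+|s|=\lambda_z(a,b)$. This proves (4.4).

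The sets $\{g\le t\}=\{(w,r)\mid r\le\varphi(t,w)\}$ are convex. By (4.5), $g_x(0,-1)\le-1/3$ at every $x$, so $g$ is pseudo-convex by Lemma 2.1. Finally, (4.6) shows that the strictly concave function $\varphi(\tau(z),\cdot)$ has gradient $-12z$ at $z$. This gives the last assertion. ∎

THEOREM 4.3. *Let $n\ge2$. For $E\subset R$ the following are equivalent:*

(i) *$E\subset V(g)$ for some admissible mapping $g$ on an open convex subset of $R^n$;*

(ii) *$E\subset V(g)$ for some locally Lipschitz pseudo-convex real function $g$ on $R^n$;*

(iii) *there is $\xi:E\to R^{n-1}$ satisfying* (1.1).

*The following bounds hold for every admissible $g$, and the examples can be chosen as in* (ii).

(a) *If $n=2$, then $\mathcal H^{1/2}(V(g))=0$, and $V(g)$ can have Hausdorff dimension $1/2$. Conditions* (i)–(iii) *hold exactly when $E$ is covered by countably many compact sets of measure zero satisfying* (3.2).

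(b) *If $n=3$, then $V(g)$ has measure zero, and it can have Hausdorff dimension $1$.*

(c) *If $n\ge4$, then $\mathcal H^{n-3}(I(g)\cap\gamma^{-1}(t))=0$ for almost every $t$. There is a $g$ for which $I(g)\cap\gamma^{-1}(t)$ has Hausdorff dimension at least $n-3$ for every $t\in R$.*

PROOF. Theorem 4.1 and gluing show that (i) implies (iii). Theorem 4.2, applied to $\tau=\xi^{-1}$, shows that (iii) implies (ii). Pseudo-convex functions are quasi-convex [16; Properties 2 and 3], so (ii) implies (i).

The upper bounds follow from Theorem 4.1 and Proposition 3.1, since Lipschitz mappings preserve $\mathcal H^{n-3}$-null sets. The description in (a) is Proposition 3.2. The examples come from Proposition 3.3 and Theorem 4.2, since $x_z\mapsto z$ is Lipschitz. ∎

## 5. Quasi-convex programming.

Let $g$ be admissible, $A$ a convex subset of $\Omega$, and $f$ a differentiable real function on $\Omega$. Consider the problem

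$$\text{minimize }f(x)\quad\text{subject to}\quad x\in A,\ g(x)\in te+B.\tag{$P_t$}$$

Write $P(A,\bar x)$ for the closed cone generated by $A-\bar x$.

DEFINITION 5.1. A nonzero pair $(\eta,y^*)\in R\times Y^*$ is a *multiplier* at a feasible point $\bar x$ if

$$\eta\ge0,\qquad y^*\le0\text{ on }B,\qquad y^*(g(\bar x)-te)=0,$$

$$\eta f_{\bar x}(v)+y^*(g_{\bar x}(v))\ge0\qquad\text{for all }v\in P(A,\bar x).\tag{5.1}$$

For pseudo-convex $f$, the existence of a multiplier with $\eta>0$ is the sufficient condition of [16; Theorem 5.1], applied to $g-te$. The next two theorems show how far its converse holds.

THEOREM 5.1. *Let $g$ be admissible and $t\notin V(g)$. If $n\le3$, this excludes only a set of measure zero, independent of $f$ and $A$. Let $\bar x$ be a local solution of $(P_t)$ at which $f_{\bar x}$ is convex. Then a multiplier exists at $\bar x$. It has $\eta>0$ if*

$$g(\bar x)-te+g_{\bar x}(v_0)\in\operatorname{int}B\qquad\textit{for some }v_0\in P(A,\bar x).\tag{5.2}$$

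PROOF. The assertion about measure follows from Theorems 4.1 and 4.3. If $\gamma(\bar x)<t$, then $\bar x$ is a local minimum of $f$ on $A$, and $(1,0)$ is a multiplier.

Suppose that $\gamma(\bar x)=t$. Then $\ell\circ g_{\bar x}$ is convex for every $\ell\in\Delta(\bar x)$. The continuous convex function $\sigma$ has subdifferential $\Delta(\bar x)$ at $g(\bar x)$. By the chain rule [16; Lemma 2.1],

$$\gamma_{\bar x}(v)=\max_{\ell\in\Delta(\bar x)}\ell(g_{\bar x}(v)).$$

Local minimality gives $\max\{f_{\bar x}(v),\gamma_{\bar x}(v)\}\ge0$ on $A-\bar x$. By homogeneity and continuity the same holds on $P(A,\bar x)$.

The set $\Lambda=\{(\eta,(1-\eta)\ell)\mid0\le\eta\le1,\ \ell\in\Delta(\bar x)\}$ is convex and weak* compact, and does not contain zero. The left side $\Phi$ of (5.1) is continuous and affine on $\Lambda$, and convex in $v$. Under these conditions Fan's minimax theorem [7] gives

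$$\max_\Lambda\ \inf_{P(A,\bar x)}\Phi=\inf_{P(A,\bar x)}\ \max_\Lambda\Phi\ge0.$$

A maximizing pair is a multiplier. If $\eta=0$, then $y^*\ne0$, and (5.2) gives $y^*(g_{\bar x}(v_0))<0$, contrary to (5.1). ∎

COROLLARY. *Let $n\le3$, let $g$ be admissible, and let $f$ be pseudo-convex on $\Omega$. Suppose that $\bar x$ solves $(P_t)$ and satisfies* (5.2). *Then there is a multiplier with $\eta=1$, unless $t\in V(g)$ or $f(\bar x)\in V(f)$. Both exceptional sets have measure zero.*

PROOF. The function $f$ is itself admissible, and $f(\bar x)\notin V(f)$ implies that $f_{\bar x}$ is convex. ∎

THEOREM 5.2. *For every $n\ge4$ there is a locally Lipschitz pseudo-convex real function $g$ on $A=R^n$ with the following property. For every $t\in R$ there is a linear $f$ such that $(P_t)$ has a unique solution, this solution satisfies* (5.2), *and no multiplier exists there.*

PROOF. Apply Theorem 4.2 to the function of Proposition 3.3 with $d=n-1$. Given $t$, choose $z$ with $\tau(z)=t$, and put $f=-\lambda_z$. The unique solution is $x_z$, and (5.2) holds with $v_0=(0,-1)$.

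A multiplier would be a pair of non-negative numbers $\eta,\zeta$, not both zero, such that

$$-\eta\lambda+\zeta\min\{\lambda,\lambda/3\}\ge0\qquad\text{for all }\lambda\in R.$$

Taking $\lambda=1$ gives $\zeta\ge3\eta$, and taking $\lambda=-1$ gives $\eta\ge\zeta$. Hence $\eta=\zeta=0$, a contradiction. ∎

## 6. Remarks.

EXAMPLE 1. Quasi-convexity cannot be omitted from the upper bounds. The Lipschitz function $g(w,r)=r-|w|$ on $R^2$ is differentiable, and its differential is linear off a single line. Nevertheless, it has a non-convex differential at the point $(0,t)$ of every level $t$.

REMARK 1. The objective in Theorem 5.2 must depend on the level. For fixed $f$, $A$ and real $g$, the optimal value $m(t)$ is monotone, so it has an ordinary derivative at almost every $t$ where it is finite. Let $\bar x$ be a solution for such a $t$, with $g(\bar x)=t$. Then $f\ge m\circ g$ on $A$ with equality at $\bar x$, so $(1,-m'(t))$ is a multiplier. What depends on the dimension is whether one null set serves all objectives.

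REMARK 2. If $Y$ is finite dimensional and $n\le3$, Theorem 5.1 applies to the constraint $g(x)\in y+B$ for almost every $y\in Y$. Indeed, consider the triples $(x,\ell,y)\in\Omega\times\Delta\times Y$ for which $g(x)\in y+B$, $\ell(g(x)-y)=0$, and $\ell\circ g_x$ is non-convex. They form a Borel set, because $x\mapsto g_x(v)$ is Borel and subadditivity can be tested on rational vectors. Its projection to $Y$ is therefore Lebesgue measurable. A point $y_0+te$ lies in this projection exactly when $t\in V(g-y_0)$. By Fubini's theorem, the projection has measure zero.

REMARK 3. Theorem 5.2 concerns the rule of [16], which uses the differential itself. It does not affect rules that replace $g_x$ by a larger convex function, such as Clarke's generalized derivative.
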